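# A dichotomy for mixed integer programs with totally unimodular matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixed integer programs with a totally unimodular matrix, right-hand sides that are multiples of $1/k$, and an arbitrary set of integer variables. They are tractable in the case of mixed integer bipartite covers, and NP-hard in general.

We classify all classes of totally unimodular matrices that are closed under taking submatrices and eliminating variables. The only obstructions to tractability are two explicit sequences of matrices defined on grids. If a class omits a member of each sequence, optimization takes time polynomial in the input size and $k$, and the convex hull of the solutions in a box has an extended formulation of size polynomial in the dimensions, $k$ and the width of the box. For every other class, already when $k=2$, optimization is NP-hard and extended formulations may need superpolynomial size.

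## 1 Introduction

Given a totally unimodular $m\times n$ matrix $A$, a set $I\subseteq\{1,\dots,n\}$ and vectors $b,d$ whose finite entries are multiples of $1/k$, we are interested in the mixed integer set

$$S=\{x\in\mathbb R^n \mid b\le (x,Ax)\le d;\ x_j\in\mathbb Z,\ j\in I\}.$$

When $k=1$ the integrality requirements cause no difficulty. Conforti, Di Summa, Eisenbrand and Wolsey [4] showed that for $k=2$ it is NP-complete to decide whether $S$ is nonempty, and they singled out a tractable case: matrices with at most two nonzero entries per row. Conforti, Wolsey and Zambelli [5] showed that this case is equivalent to mixed integer vertex covers on bipartite graphs, and studied an extended formulation of size polynomial in $m$, $n$ and $k$. Zambelli [20] recently gave a strongly polynomial algorithm for it. This leaves the question of which other totally unimodular matrices remain tractable when only some variables are integer.

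As an example, assign a potential $p_{ij}$ to each node of the $t\times t$ grid and bound the difference of potentials along each edge. If $p_{ij}=x_{ij}$ for all $i,j$, then up to signs we have the model of [5]. Consider instead the substitutions

$$\begin{aligned}
P_t:&\quad p_{ij}=x_{i1}+\dots+x_{ij}\ \text{ for all } i;\\
Q_t:&\quad p_{1j}=x_{11}+\dots+x_{1j},\qquad p_{ij}=x_{ij}\ \text{ for } i\ge2 .
\end{aligned}$$

We denote by $P_t$ and $Q_t$ the matrices whose rows express the differences along the edges in terms of $x$, omitting the differences that are single variables.

We prove that these are the only obstructions. Suppose that a class of totally unimodular matrices is closed under taking submatrices and eliminating variables. If it omits some $P_t$ and some $Q_t$, one can optimize over $S$ in time polynomial in the input size and $k$, for every choice of $I$. Otherwise the problem is NP-hard for half-integral data. The same line separates polynomial from superpolynomial extended formulations for sets $S$ with polynomially bounded $k$ and polynomially bounded variables. Here an *extended formulation* of a polyhedron is a linear system whose solution set projects onto it, and its size is its number of variables and constraints.

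Seymour's decomposition of regular matroids [18] has been applied to pure integer programs that are close to being totally unimodular [1, 2]. Dynamic programming for matrices of bounded branch-width appears in [7]. Choi et al. [3] ask for the tractable minor-closed classes of pure integer programs with two nonzeros per row. We know of no earlier classification for mixed integer programs over all totally unimodular matrices. Our treatment of graphs, in which a tractable block is separated from the rest by a few nodes, is modeled on the bipartite tree decompositions of [10].

In Section 2 we state the main theorem and translate it into the language of matroids. Section 3 proves the negative part. In Section 4 we decompose a totally unimodular matrix in a way that keeps track of its variables, the key step being Lemma 7. Section 5 shows what the pieces look like when $P_t$ and $Q_t$ are excluded. In Section 6 we assemble the extended formulation from dynamic programs and formulations of the type used in [4, 5].

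## 2 Minors and the main theorem

Let $a_{ij}\ne0$. To *eliminate* $x_j$ by row $i$, we solve $a_ix=0$ for $x_j$, substitute in the other rows, and replace row $i$ by the expression found for $x_j$. This is a pivot followed by the deletion of a column, so it preserves total unimodularity. A *minor* of $A$ is a matrix obtained by eliminating variables and by deleting, permuting or negating rows and columns.

**Theorem 1** *Let $\mathcal A$ be a class of totally unimodular matrices closed under taking minors.*

*(i) Suppose that, for some $t$, neither $P_t$ nor $Q_t$ is in $\mathcal A$. Then for $A\in\mathcal A$ and any $I$, a linear function can be optimized over $S$ in time polynomial in the input size and $k$. If $S\subseteq[-R,R]^n$ for a positive integer $R$, then $\mathrm{conv}(S)$ has an extended formulation of size polynomial in $m,n,k,R$. The degrees of the polynomials depend only on $t$.*

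*(ii) Otherwise optimizing over $S$, for $A\in\mathcal A$, is NP-hard even when $k=2$ and all finite data and all points of $S$ are polynomially bounded. Furthermore there are arbitrarily large such sets for which every extended formulation of $\mathrm{conv}(S)$ has size $2^{\Omega((m+n)^{1/3})}$.*

Matrices with two nonzeros per row fall under (i) with $t=2$. Matrices whose matroid has bounded branch-width also fall under (i), since grids have large branch-width.

**Example.** In (i), $k$ cannot be replaced by $\log k$ unless P = NP. For $0<a_j<1$, the conditions $0\le x_j\le a_j$, $a_j-1\le x_j-y_j\le0$, $y_j\in\mathbb Z$ force $x_j\in\{0,a_j\}$. Prescribing $\sum_j x_j$ gives the subset sum problem, and the matroid of this system is series-parallel. ■

We refer to [14, 17] for standard facts on matroids and total unimodularity. A *system* is a finite family of vectors in which every circuit has a linear dependency with coefficients $\pm1$. Its matroid is regular, hence binary, and determines the system up to signs and linear isomorphism. Each vector of a system is a $0,\pm1$ combination of any basis in it. An *evaluation* is the restriction of a linear function to the system.

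A system is *graphic* if its evaluations are the potential differences, or *tensions*, on the edges of a graph. It is *cographic* if they are the circulations of a graph. We write $C+e$ and $C-e$ for adding and removing an element, and "modulo $F$" for "modulo the span of $F$".

The *marked system* $E$ of $A$ consists of the $n$ unit vectors, which are marked and stand for the variables, and of the rows of $A$, which are unmarked. A *minor* of a marked system is obtained by deleting elements, contracting elements (passing to the quotient) and removing marks. Minors of graphs with marked edges are defined in the same way.

**Lemma 2** *If the marked system of $A'$ is a minor of the marked system of $A$, then $A'$ is a minor of $A$.*

*Proof:* Let $B'$ be the marked elements of the minor. We may choose the contracted set $C$ so that $C\cup B'$ is a basis, and we contract its elements one at a time. For a variable, we delete its column. A row in $C$ is not spanned by $B'$, so it has a nonzero entry in a column outside $B'$, and we eliminate that variable. In the end the columns are those of $B'$. It remains to delete rows and adjust signs. $\square$

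The marked systems of $P_t$ and $Q_t$ are graphic, and we use the same names for their graphs. Each is the grid together with a root $r$ of potential zero.

- In $P_t$, the root is joined to the first column. These edges and all horizontal edges are marked.
- In $Q_t$, the root is joined to node $(1,1)$ and to all nodes outside the first row. These edges and those of the first row are marked.

We also need the $t\times t$ grid in which just the edges of the first row are marked. We call it $W_t$.

**Remark 3** *Let $G$ be a marked planar graph and let $t$ be large enough. Then $G$ is a minor of $P_t$. If all marked edges lie on the outer face, then $G$ is a minor of $W_t$, and the graph obtained by joining a new node to all nodes of $G$ by marked edges is a minor of $Q_t$.*

*Proof:* Approximate a drawing of $G$ in a fine grid. Nodes become disjoint connected sets, each with a node outside the first row, and edges become disjoint paths, each with a horizontal edge. For the second statement, first draw $G$ below a horizontal line with a piece of every marked edge on that line, and let the line be the first row. $\square$

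## 3 The hard classes

A *network* is a graph with integer bounds on the tensions and with a set of *even* edges, whose tensions must be even integers. Suppose that a spanning tree contains all even edges. Taking half the tensions on the tree as variables, the solutions form a set $S$ with $k=2$. The marked system of its matrix is the graph with that tree marked.

**Lemma 4** *For every $N$ one can construct in polynomial time a network with $O(N^3)$ edges and integral affine functions $g$ and $\pi_{ij}$, $1\le i,j\le N$, of the tensions with the following properties. The data and the feasible tensions are polynomially bounded, $g\ge0$ on all solutions, and the matrices $(\pi_{ij})$ of the solutions with $g=0$ are exactly the matrices $\alpha\beta^T$, $\alpha,\beta\in\{-1,1\}^N$.*

*The network can be chosen in either of two forms:*

*(a) it is planar and the even edges form a forest;*

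*(b) the even edges form a forest, and deleting one node $r$ leaves a plane graph with all remaining even edges on the outer face.*

*Proof:* We first build a path that produces the signs $\alpha_i,\beta_j$, and then a planar network that multiplies them.

**The path.** Take a path $w_0,w_1,\dots$, and measure potentials from $p(w_0)=0$. Its edges come in consecutive pairs. The two tensions of a pair are both restricted to $[0,1]$ or both to $[-1,0]$. The path is divided into segments, one for each of $\alpha_N,\dots,\alpha_1,\beta_1,\dots,\beta_N$ in this order, and each segment has equally many pairs of the two kinds. Add an even chord $w_{s-1}w_{s+1}$ whenever $w_{s-1},w_s,w_{s+1}$ lie in one segment.

In each segment, either all tensions are zero or all have absolute value one. We let its sign $\gamma$ be $-1$ or $1$ accordingly. The nodes $w_{2s}$ of the segment then have potentials $h(\gamma+1)$, where $h$ follows a walk of our choice from $0$ to $0$ with steps $\pm1$. By attaching edges of fixed tension to these nodes, we obtain *terminals* with potentials $h\gamma$ for any desired sequence of integers $h$.

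For form (a), draw the chords between even-numbered nodes on the side of the terminals and the other chords on the outside. For form (b), replace the former chords by even edges from a new node $r$ to all nodes $w_{2s}$, and fix the tension of $rw_0$ at zero. The solutions are the same.

**The multiplier.** For $j=1,\dots,N$, take a trapezoid of nodes $v^j_{il}$, where $0\le i\le N$ and $i\le l\le 2N+1-i$. Let

$$h_{il}=2(-1)^l\min\{l-i,\ 2N+1-i-l\},\qquad \bar p(v^j_{il})=\alpha_i+h_{il}\beta_j,$$

with $\alpha_0=0$. The nodes $v^j_{0l}$ and $v^1_{ii}$ are terminals whose potential is $\bar p$. For $i\ge1$ we add the following edges.

- A horizontal edge $v^j_{i,l-1}v^j_{il}$, whose tension is at most $|h_{il}-h_{i,l-1}|$ in absolute value.
- An edge of tension zero from the last node of row $i$ in trapezoid $j$ to the first node of row $i$ in trapezoid $j+1$.
- A vertical path of two edges from $v^j_{i-1,l}$ to $v^j_{il}$, which writes $p(v^j_{i-1,l})-p(v^j_{il})=\tau^+-\tau^-$ with $0\le\tau^+,\tau^-\le4$. We set $\tau^j_{il}=\tau^++\tau^-$.

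With the trapezoids side by side and the path running along their left and top, the drawing is planar. The segment of each $\beta_j$ has length $O(N^2)$, so the size is $O(N^3)$.

Let $\delta_{il}\in\{1,2\}$ be the number of horizontal edges of its trapezoid at $v^j_{il}$. Let $\omega_{il}=\sum_{i'\ge i}\delta_{i'l}$, the sum running over the existing nodes. Define

$$g=\sum_{j,\,i\ge1,\,l}\bigl(\omega_{il}\,\tau^j_{il}-2i\,\delta_{il}\bigr).$$

Consider a solution $p$ with signs $\alpha,\beta$, and let $\xi=p-\bar p$. We have $\tau^j_{il}\ge(-1)^l\beta_j\,(p(v^j_{i-1,l})-p(v^j_{il}))$. Summing along the columns and using $h_{0l}-h_{il}=2i(-1)^l$, we obtain

$$g\ \ge\ -\sum_{j,\,i\ge1,\,l}\delta_{il}(-1)^l\beta_j\bigl(\alpha_i+\xi(v^j_{il})\bigr).\tag{1}$$

The terms in $\alpha_i$ cancel, because the two ends of a horizontal edge have indices $l$ of opposite parity. Under $\bar p$, the edge $v^j_{i,l-1}v^j_{il}$ is at its bound, in the direction $(-1)^l\beta_j$. It therefore contributes

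$$-(-1)^l\beta_j\bigl(\xi(v^j_{il})-\xi(v^j_{i,l-1})\bigr)=\bigl|\xi(v^j_{il})-\xi(v^j_{i,l-1})\bigr|$$

to the right-hand side of (1). Thus $g\ge0$. If $g=0$, then $\xi$ is constant along each row, so $\xi=0$, and

$$\tau^j_{il}=2+(-1)^l\beta_j(\alpha_{i-1}-\alpha_i).\tag{2}$$

Conversely, for any $\alpha,\beta$ the numbers (2) lie in $[0,4]$, so $\bar p$ extends to a solution with $g=0$. By (2), the function $\pi_{ij}=(-1)^N\bigl(2i-\sum_{i'\le i}\tau^j_{i'N}\bigr)$ equals $\alpha_i\beta_j$ on these solutions. $\square$

*Proof of Theorem 1(ii).* The class contains infinitely many $P_t$ or infinitely many $Q_t$. In the first case take form (a), and extend the even edges to a spanning tree. In the second take form (b), and extend them to a spanning tree by new unconstrained edges at $r$. By Remark 3 and Lemma 2, the resulting matrix is in $\mathcal A$.

Let $(\gamma_{ij})$ be the node-edge incidence matrix of a directed graph, padded with zeros. The maximum of $\sum\gamma_{ij}\alpha_i\beta_j$ is twice the size of a maximum cut of the underlying graph. By total unimodularity, linear functions attain their minimum over the network at integral tensions, where $g$ is an integer. Hence minimizing $Mg-\sum\gamma_{ij}\pi_{ij}$, for a suitable polynomially bounded $M$, solves the maximum cut problem.

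The face $g=0$ of $\mathrm{conv}(S)$ maps affinely onto $\mathrm{conv}\{\alpha\beta^T\}$. The face of the latter on which the diagonal entries are 1 is affinely equivalent to the cut polytope of $K_N$. Extended formulations of the cut polytope have size $2^{\Omega(N)}$ by [8]. $\square$

## 4 On the decomposition of a marked system

A *joint* is the empty set, a single nonzero vector, or a *triangle*, that is, a circuit with three elements. A system $F$ *splits* if it is covered by two proper subspaces $V_1,V_2$ of its span such that $V_1\cap V_2$ is spanned by a joint $T'$ for which $F\cup T'$ is a system. We use Seymour's theorem in the following form.

**Theorem 5 (Seymour [18]; see [14] and [17, Chapters 19–20])** *A system without zero or parallel vectors splits, or has dimension at most 5, or is graphic, or is cographic with every triangle formed by the edges at a node of degree three. One of these outcomes can be found in polynomial time.*

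*If the spans of two systems meet in the span of a joint contained in both, their union is a system. It is graphic if both are graphic.*

The splits are the 1-, 2- and 3-sums. The condition on triangles is a small addition to the usual statement. The graph of a cographic system as above is 3-edge-connected, and a triangle is a cut with three edges. If neither shore is a single node, both contain a cycle, and the system splits along the cut.

### 4.1 Bridges

Let $X\cup F$ be a system and let $V$ be the span of $F$. The *bridges* of $X$ over $F$ are the connected components of the matroid of $X$ modulo $V$. An *ear* is a circuit $C$ of that matroid. Its dependency gives a vector $\sigma(C)=\sum_{e\in C}\pm e\in V$, defined up to sign. The *attachment* of a bridge $Y$ is $V\cap\mathrm{span}(Y)$, and it is spanned by the vectors $\sigma(C)$, $C\subseteq Y$.

For $f\in C$, contracting $C-f$ does not change $F$ and turns $f$ into $\pm\sigma(C)$. Hence $F+\sigma(C)$ is a system. In particular, if $\sigma(C)\neq0$ is spanned by a joint in $F$, then up to sign it belongs to that joint.

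**Lemma 6** *Let $Y$ be a bridge. If its attachment is not zero, every $f\in Y$ lies in an ear $C$ with $\sigma(C)\ne0$. If its attachment has dimension at least two, there are three ears in $Y$ whose vectors $\sigma$ form a triangle. These ears can be found in polynomial time.*

*Proof:* Fix a basis of $Y$ modulo $V$. Call two fundamental circuits adjacent if they intersect. This defines a connected graph, and the vectors $\sigma$ of its nodes span the attachment.

The symmetric difference of an induced path $C_0,\dots,C_s$ is an ear, with vector $\sum\pm\sigma(C_i)$. Indeed, the matroid is binary, so a circuit inside this set is the symmetric difference of some of the $C_i$. If it uses one of two consecutive circuits, it needs the other to cancel their common elements.

For the first statement take a shortest path from a circuit containing $f$ to one with $\sigma\ne0$. For the second take a shortest path between two circuits with independent vectors $\sigma$. Its inner nodes have $\sigma=0$, so $C_0$, $C_s$ and the symmetric difference are as required. $\square$

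Consequently, if the attachment of $Y$ lies in the span of a joint in $F$, then the nonzero vectors $\sigma(C)$, $C\subseteq Y$, form a joint $T_Y\subseteq F$ up to signs. We then say that $Y$ is *attached along* $T_Y$.

A *part* of the marked system $E$ is a pair $(X,T)$ such that $X\subseteq E$, $T$ is a joint in the span of $X$, $X\cup T$ is a system, and $X$ is spanned by $T$ and the marked elements of $X$. Thus $(E,\emptyset)$ is a part.

The next lemma says that a part which cannot supply a mark to one side of its triangle is, apart from 1- and 2-sums, a graph. It is related to Seymour's theorem on three elements lying in no common circuit [19], but we give a direct proof.

**Lemma 7** *Let $(Y,T)$ be a part with $T=\{e_1,e_2,e_3\}$. In polynomial time one can either conclude that $e_3=\pm\sigma(C)$ for an ear $C\subseteq Y$ over $T$ containing a marked element, or find a graphic system $F$ such that $T\subseteq F\subseteq\mathrm{span}(Y)$, $Y\cup F$ is a system, and every bridge of $Y$ over $F$ is attached along at most one vector of $F$.*

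*Proof:* Choose signs so that $e_3=e_1-e_2$. Call an element *linked* if it lies in a circuit that contains $e_3$ and does not span $e_1$. Removing $e_3$ from such a circuit leaves an ear over $T$ with vector $\pm e_3$. So the first outcome holds if a marked element is linked. Note that an element linked in a minor containing $T$ is linked in the original system.

We grow a connected set $H\subseteq Y\cup T$ that contains $e_3$ and does not span $e_1$, starting from $\{e_3\}$. Consider the bridges of the remaining elements over $H+e_1$. If an ear $C$ has $0\ne\sigma(C)\in\mathrm{span}(H)$, then $H\cup C$ is connected and does not span $e_1$, and we add $C$ to $H$. Lemma 6 provides such an ear in any bridge whose attachment has dimension at least two. Indeed, its three vectors are $0$ or $\pm e_1$ modulo $H$ and have a signed sum equal to zero, so one of them is $0$ modulo $H$.

When the process stops, every nonzero attachment is spanned by one vector $\sigma_Z\notin\mathrm{span}(H)$, where $Z$ is the bridge. Let $F$ consist of $H$, $e_1$ and these vectors, among which is $e_2$. The bridges are 1- and 2-summands, so $Y\cup F$ is a system. It suffices to show that, if no marked element is linked, then $F$ is graphic.

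Mark $\sigma_Z$ if $Z$ contains a marked element. By Lemma 6, $F$ is a minor of the marked system $Y\cup T$. Let $J$ consist of $e_1,e_2$ and the marked elements of $F$. No element of $J$ is linked. All elements of $H-e_3$ are linked, since $H$ is connected, so $J\cap H=\emptyset$. Since $(Y,T)$ is a part, $J$ spans $F$. Choose signs so that all elements of $F\setminus H$ equal $e_1$ modulo $H$.

**Claim:** *No two elements of $J$ have the same sign in the dependency of a circuit of $F$.*

Suppose that $f_1,f_2\in J$ do. Choose $H_0\subseteq H$ maximal such that they still have the same sign in some circuit $C$ of $F$ modulo $H_0$. For $U\subseteq C$, let $\Sigma(U)$ be the sum of the terms of this dependency that belong to $U$. By unimodularity, each element of $F$ spanned by $C$ modulo $H_0$ equals $\pm\Sigma(U)$ modulo $H_0$, for some $U$. Since $f_1$ and $f_2$ are equal modulo $H$, we have $H_0\ne H$.

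Let $g\in H\setminus H_0$. By maximality, $g\notin C$, and $g$ is nonzero and spanned by $C$ modulo $H_0$. So $g=\pm\Sigma(U)$ modulo $H_0$, for a nonempty proper subset $U$ of $C$. Both $U$ and $C\setminus U$ are circuits modulo $H_0+g$, so by maximality each contains one of $f_1,f_2$. Modulo $H_0$ their spans meet only in the line of $g$, so one of them does not span $e_1$. Call it $U_g$.

If $e_3\notin H_0$, the circuit $U_{e_3}+e_3$ modulo $H_0$ shows that $f_1$ or $f_2$ is linked. Hence $e_3\in H_0$. Take a circuit of $H$ through $e_3$ and an element outside $H_0$, and extend its intersection with $H_0$ to a basis $H_1+e_3$ of $H_0$. From now on we work modulo $H_1$, where $e_3$ is spanned by $H\setminus H_0$.

For $g\in H\setminus H_0$ we have $g=\pm\Sigma(U_g)+\alpha e_3$ for some $\alpha$. If $\alpha\ne0$, the circuit $U_g+g+e_3$ links $f_1$ or $f_2$. So $g=\pm\Sigma(U_g)$ for all such $g$. It follows that $C$ spans $e_3$. Hence $C$ is independent and $\Sigma(C)=\pm e_3$. The circuit $C+e_3$ contains $f_1$, so it spans $e_1$. Thus $e_1=\pm\Sigma(U^*)$ modulo $H_0$, for a nonempty proper subset $U^*$ of $C$.

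The set $(C\setminus U_g)+g+e_3$ is also a circuit containing $f_1$ or $f_2$. Therefore $C\setminus U_g$ spans $e_1$ modulo $H_0$, which means that it contains $U^*$ or $C\setminus U^*$. So every $U_g$ lies inside $U^*$ or inside its complement. Write $\Sigma(C)=\pm e_3$ as a linear combination of the vectors $\Sigma(U_g)$. Since $C$ is independent, $\Sigma(U^*)$ is the sum of the terms with $U_g\subseteq U^*$. Then $H$ spans $e_1$, a contradiction. This proves the claim.

Take a basis of $F$ inside $J$. By the claim, every element of $F$ is, up to sign, a basis element or the difference of two. So $F$ is graphic. $\square$

### 4.2 Cores

A *core* of a part $(X,T)$ is a system $F$ such that $T\subseteq F\subseteq\mathrm{span}(X)$, $X\cup F$ is a system, and every bridge $Y$ of $X$ over $F$ is a proper subset of $X$ attached along a joint $T_Y\subseteq F$. Zero vectors and repetitions up to sign are omitted from $F$.

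Modulo $F$ the bridges are direct summands, each spanned by its marked elements. This has three consequences.

- Every $(Y,T_Y)$ is a part.
- A bridge without marked elements is a single row of $A$.
- The joints $T_Y$ together span $F$.

**Lemma 8** *For a part $(X,T)$ with $|X|\ge2$, one can find in polynomial time a core $F$ of one of the following types.*

*(a) $F$ has dimension at most 5.*

*(b) $F$ is cographic, and every triangle $T_Y$ is formed by the edges at a node of degree three.*

*(c) $F$ is graphic, and every element of a triangle $T_Y$ is $\pm\sigma(C)$ for an ear $C\subseteq Y$ containing a marked element.*

*Proof:* The vectors of $X\cup T$ form a core whose bridges are single elements. Suppose that the current core $F$ splits, with $V_1,V_2,T'$ as above. Every joint in $F$ lies in $V_1$ or $V_2$, and we may assume that $T\subseteq V_1$. Gluing the systems $Y\cup T_Y$ to $F\cup T'$ shows that $X\cup F\cup T'$ is a system.

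Replace $F$ by $(F\cap V_1)\cup T'$. The bridges with $T_Y\subseteq V_1$ are unchanged. The span of the other bridges meets $\mathrm{span}(F)$ inside $V_2$. Hence their union is not $X$, and the new bridges they form are attached along subsets of $T'$. So we have a core of smaller dimension.

By Theorem 5 we reach type (a), type (b) or a graphic core. In the last case apply Lemma 7 to each element of each triangle $T_Y$. If it returns a graphic system, add that system to $F$. The core remains graphic, the other bridges are unchanged, and $Y$ is replaced by bridges attached along at most one vector. After one pass we have type (c). $\square$

We discard the vectors of $F$ that are neither in $T$ nor in any $T_Y$, which preserves the type. In type (b), let $G_F$ be the graph whose circulations are the evaluations of $F$. In type (c), take a connected graph representing $F$, and let $G_F$ have the same nodes and one edge for each bridge $Y$ and each element of $T_Y$. We mark this edge if $Y$ contains a marked element. By Lemmas 6 and 8, each marked edge is the vector of an ear in its bridge through a marked element. All three edges of a triangle $T_Y$ are marked.

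## 5 On marked grids

A *tangle* of order $\theta$ declares one side of every separation of order less than $\theta$ to be small, so that no three small sides cover the graph and no small side contains all nodes. We will need the following result.

**Theorem 9 (Marx, Seymour and Wollan [13])** *For every $g$ there is $\theta$ with the following property. Let $G$ have a tangle of order at least $\theta$, and let $U$ be a set of $g$ nodes not contained in the small side of any separation of order less than $g$. Then $G$ has a $g\times g$ grid minor in which each branch set of the first row contains one node of $U$.*

We write $\partial K$ for the set of nodes outside $K$ with a neighbor in $K$.

**Lemma 10** *For every $t$ there is $q$ with the following property. Let $G$ be a loopless marked graph with no $W_t$ minor, and let $Z\subseteq V(G)$. Then there are a set $D$ of at most $q$ nodes and a set $B$, either empty or the node set of a block of $G-D$, such that no marked edge has both ends in $B$, and every component of $G-D-B$ has at most one neighbor in $B$ and at most $\frac23|Z|$ nodes in $Z$.*

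*Proof:* By Ramsey's theorem there is $h\ge 2t$ such that any $h$ disjoint pairs of integers include $2t$ that are pairwise side by side, pairwise nested or pairwise crossing. Let $q=\theta>4h^2$ satisfy Theorem 9 for $g=2h$.

We may assume that, for every set $D$ of fewer than $\theta$ nodes, a component $\beta(D)$ of $G-D$ has more than $\frac23|Z|$ nodes in $Z$. Otherwise take $B=\emptyset$. The sides that avoid $\beta(D)$, where $D$ is the separator, are the small sides of a tangle. Call a set $U$ *free* if it meets $\beta(D)$ whenever $|D|<|U|$.

Suppose that the ends of $h$ disjoint marked edges form a free set. Theorem 9 gives a grid minor in which these edges match the nodes of the first row. Choose $2t$ of them as above. If they are side by side, each is a path between two nodes of the first row. Otherwise all left ends precede all right ends, and we join the edges in consecutive pairs by connecting their right ends along the first row.

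In either case we obtain $t$ disjoint paths, each containing a marked edge. Their ends delimit disjoint intervals of the first row, and their inner nodes lie to the right of all these intervals. Substituting the paths for the intervals and contracting gives $W_t$, a contradiction.

So there is a maximal set of disjoint marked edges whose set $U$ of ends is free, and $u=|U|<2h$. Let $\mathcal K$ be the family of sets $\beta(D)$ disjoint from $U$ with $|D|\le u+1$. By maximality, both ends of any marked edge are avoided by a member of $\mathcal K$.

For $K,K'\in\mathcal K$, the set $K\cup K'$ is connected and avoids $U$, so $|\partial(K\cup K')|\ge u$. Also

$$|\partial(K\cap K')|+|\partial(K\cup K')|\le|\partial K|+|\partial K'|.\tag{3}$$

If $|\partial(K\cap K')|\le u+1$, then $K\cap K'$ contains the member $\beta(\partial(K\cap K'))$ of $\mathcal K$.

Let $K_0$ be minimal among the members with exactly $u$ neighbors; $\beta(U)$ is such a member. By (3), every marked edge is avoided by a minimal member of $\mathcal K$ contained in $K_0$. Each $a\in\partial K_0$ is a neighbor of all but at most one of these minimal members. Indeed, if $K,K'$ were two exceptions, then $K\cup K'\subsetneq K_0$. So $|\partial(K\cup K')|\ge u+1$, and by (3) $K\cap K'$ would contain a member of $\mathcal K$.

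Let $D$ consist of $\partial K_0$ and the neighbors of the at most $u$ exceptional members. Then $|D|\le u(u+2)<\theta-1$, and each of the minimal members has at most one neighbor outside $D$. Hence

$$\text{for every marked edge there is a node } y \text{ such that } \beta(D+y) \text{ avoids both its ends.}\tag{4}$$

In the tree of blocks and cut nodes of $\beta(D)$, direct the edge from each cut node $y$ towards $\beta(D+y)$ away from $y$, and direct its other edges into $y$. A sink is a block $B$ with $B-y\subseteq\beta(D+y)$ for all $y\in B$.

A component of $\beta(D)-B$ has a single neighbor $y'\in B$ and is disjoint from $\beta(D+y')$. So all components of $G-D-B$ are as required. For $y$ in such a component of $\beta(D)-B$, we have $\beta(D+y)\supseteq\beta(D+y')$. Therefore $\beta(D+y)$ misses at most one node of $B$, whatever $y$ is. By (4), no marked edge has both ends in $B$. $\square$

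The two obstructions arise in the next lemma, where we use that the variables span the whole system.

**Lemma 11** *For every $t$ there is $w$ with the following property. Let $G$ be a marked graph with the $w\times w$ grid as a spanning subgraph, in which all but at most three of the nodes off the boundary are joined to another node by a marked edge. Suppose that the first row is marked, or that $G$ is a triangulated grid up to loops and parallel edges. Then $G$ has $P_t$ or $Q_t$ as a minor.*

*Proof:* Divide the grid into squares of side $t(t^2+2)$. For large $w$ there is a $(2t+1)\times(2t+1)$ array of squares that avoids the boundary and the exceptional nodes.

Suppose that each of these squares contains both ends of a marked edge other than a loop. This holds for a triangulated grid. Contract each square with two odd coordinates to a node. A square lying between two of these is 2-connected, so it contains a path that joins them through its marked edge. We obtain the $(t+1)\times(t+1)$ grid with all edges marked, which has a $P_t$ minor.

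Otherwise the first row is marked, and in some square $K$ every node has a marked edge leaving $K$. Let $K_0$ be the upper left $t\times t$ corner of $K$, and choose such an edge for each node of $K_0$. The other columns of $K$ form $t^2+1$ bands of $t$ consecutive columns of the grid. One band contains none of the $t^2$ outer ends of the chosen edges.

The nodes lying neither in $K$ nor in the portion of this band above $K$ form a connected set. Contract it to $r$. For $i=1,\dots,t$, follow the $i$th column of the band from the first row down to the $i$th row of $K$, and then go left to $K_0$. These disjoint paths join $t$ consecutive nodes of the first row, in order, to one side of $K_0$. Marked edges join $r$ to the first of these nodes and to all nodes of $K_0$. This gives a $Q_t$ minor. $\square$

**Lemma 12** *For every $t$ there is $t'$ with the following property. Suppose that $A$ has neither $P_t$ nor $Q_t$ as a minor, and let $F$ be a core of a part $(X,T)$. If $F$ has type (b), then $G_F$ has treewidth at most $t'$. If $F$ has type (c), then $G_F$ has no $W_{t'}$ minor.*

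*Proof:* Let $w$ be as in Lemma 11, and let $V=\mathrm{span}(F)$. We first describe how contractions in $F$ are carried out in $X$. To contract one element of $T_Y$, we contract an ear for it. To contract two or three, we contract all of $Y$. Since the bridges are independent modulo $V$, this annihilates exactly the intended subspace of $V$.

Afterwards we contract, one at a time, elements of $X$ that are not yet in the image of $V$. This leaves that image unchanged. In the resulting minor of $X$, the elements of each $Y$ span the image of $T_Y$, and each is zero or parallel to the image of an element of $T_Y$. The marked elements span a subspace of codimension at most two, because $(X,T)$ is a part. So if the minor is a connected graph, its marked edges form at most three components, counting isolated nodes.

*Type (c).* Suppose that $G_F$ has a $W_{t'}$ minor with $t'$ large. By Remark 3, it has as a minor the graph obtained from $W_w$ by subdividing each edge twice, with the mark going to the middle edge. So $G_F$ contains a model of $W_w$ made of trees and paths. Each path has a *kept* edge that is neither its first nor its last, and that is marked where required.

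If another edge of the model belongs to the same triangle $T_Y$ as a kept edge, the two are consecutive on the path. Replace them by the third edge of the triangle, which is marked, and keep that one. Now each kept edge is the only edge of its bridge in the model.

For each kept edge take an ear $C$ with that vector and an element $f\in C$, marked if the edge is marked, and contract $C-f$. Contract the other edges of the model as described above. We obtain a minor of $X$ that is a connected graph containing $W_w$. Further contractions make $W_w$ a spanning subgraph. Lemmas 11 and 2 give a contradiction.

*Type (b).* Suppose that $G_F$ has large treewidth. We may contract its at most three edges that belong to no $T_Y$, which lowers the treewidth by at most three. Let $\Theta$ be a triangulated $w\times w$ grid with an extra node joined to its boundary. The planar dual of $\Theta$ is cubic. By the grid theorem [16], $G_F$ contains a subdivision $\Omega$ of this dual in which every edge has become a path of length at least three.

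Contract, as described above, the elements of $F$ that are not edges of $\Omega$. The image of $F$ is the cographic system of $\Omega$, that is, the graph $\Theta$ with loops and parallel edges. An inner edge of a path of $\Omega$ lies in a joint $T_Y$ with at most two edges in $\Omega$. The image of this joint is one-dimensional, so an element of $Y$ becomes parallel to that edge. Hence the resulting minor of $X$ is $\Theta$, up to loops and parallel edges. Delete the extra node. Lemmas 11 and 2 again give a contradiction. $\square$

## 6 The extended formulation

We prove a stronger statement than is needed, which allows arbitrary separable costs and restrictions on the variables. Fix integer bounds on $Ax$ and a positive integer $\Delta$. Encode each integral $x\in[-\Delta,\Delta]^n$ that satisfies the bounds by the $0,1$ vector $z$ with $z_{jv}=1$ exactly when $x_j=v$. Let $S^\Delta$ be the set of these vectors.

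**Theorem 13** *Fix $t$. If the totally unimodular matrix $A$ has neither $P_t$ nor $Q_t$ as a minor, then $\mathrm{conv}(S^\Delta)$ has an extended formulation of size polynomial in $m,n,\Delta$. It can be constructed in time polynomial in the input size and $\Delta$.*

We combine formulations as in [11, 12]. A *recurrence* is a sequence of quantities $\phi_1,\dots,\phi_L\in\mathbb R\cup\{+\infty\}$ depending on a cost vector $c$. The initial ones are the coordinates of $c$, and each later one has the form

$$\phi_i=\min\Bigl\{\sum_{h<i}\mu_h\phi_h \Bigm| \mu\in\Pi_i\Bigr\}.\tag{5}$$

Here $0\cdot\infty=0$, and $\Pi_i\subseteq\mathbb R^{i-1}_+$ is a possibly empty polytope, independent of $c$, given by an extended formulation with bounded variables. A minimum of sums of earlier quantities has this form.

**Lemma 14** *Suppose that $\phi_L=\min\{cz\mid z\in S^\Delta\}$ for all $c$. Then $\mathrm{conv}(S^\Delta)$ is the projection onto the initial coordinates of $\lambda$ of the system*

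$$\lambda\ge0,\quad\lambda_L=1,\quad \lambda_h=\sum_{i>h}\mu^i_h\ \ (h<L),\quad \mu^i\in\lambda_i\Pi_i\ \ (i\text{ not initial}),$$

*where the last condition stands for the homogenized formulation of $\Pi_i$.*

*Proof:* By induction on $i$, $\lambda_i>0$ implies $\phi_i<\infty$. Summing $\lambda_i\phi_i\le\sum_h\mu^i_h\phi_h$ over the noninitial $i$ gives $\phi_L\le cz$, where $z$ is the projection of $\lambda$. If $\phi_L$ is finite, choosing minimizers in (5) gives equality. So every linear function has the same minimum over the two polytopes. $\square$

*Proof of Theorem 13.* Apply Lemma 8 to $(E,\emptyset)$, and recursively to its bridges. The sets $X$ that arise form a laminar family, so there are $O(m+n)$ parts.

Call an integral evaluation of $X\cup T$ *feasible* if the variables in $X$ lie in $[-\Delta,\Delta]$ and the rows in $X$ lie within their bounds and within $[-n\Delta,n\Delta]$. Its cost is the sum of the numbers $c_{jv}$, where $x_j$ is a variable in $X$ and $v$ is its value. Let $\phi(X,\xi)$ be the least cost of a feasible evaluation that restricts to $\xi$ on $T$. Every vector of a core is a $0,\pm1$ combination of at most $n$ elements of $X$. So all values and potentials below can be confined to $[-\Lambda,\Lambda]$, where $\Lambda=n^3\Delta$.

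By Lemma 14 it suffices to compute these quantities by a recurrence of polynomial size. The case $|X|=1$ is immediate. Otherwise, since the bridges are independent modulo the core $F$,

$$\phi(X,\xi)=\min\Bigl\{\sum_Y\phi(Y,\eta|_{T_Y})\Bigm| \eta \text{ an integral evaluation of } F,\ \eta|_T=\xi\Bigr\}.\tag{6}$$

*Type (a).* There are at most $(2\Lambda+1)^5$ evaluations to compare.

*Type (b).* Here $\eta$ is a circulation in $G_F$. Each nonconstant term of (6) depends on one edge or on the edges at a node of degree three. By Lemma 12 the treewidth is bounded, and we use dynamic programming on a tree decomposition. A state records, for each node of the current bag, the net inflow on the edges processed so far. For a node of degree three it also records the individual flows. There are polynomially many states, and each step is a minimum of sums.

*Type (c).* Here $\eta$ is given by integer potentials on $G_F$. The condition $\eta|_T=\xi$, together with a normalization, fixes them on a set $Z_0$ of at most three nodes. Each term of (6) depends on the nodes of a clique. Let $q$ be given by Lemma 10 for the number $t'$ of Lemma 12, and let $s=3q+6$.

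Consider a connected set $K$ of nodes outside $Z_0$ with $|\partial K|\le s$, and potentials on $\partial K$. Let $\psi(K,\cdot)$ be the minimum, over the potentials on $K$, of the sum of the terms involving a node of $K$. The components of $G_F-Z_0$ are such sets, so it suffices to compute $\psi$.

Apply Lemma 10 to the subgraph induced by $K\cup\partial K$, with $Z=\partial K$. The sets $D$ and $B$ can be found by enumeration. Pick $v_0\in K$, and let $D'=(D\cap K)+v_0$ and $B'=(B\cap K)-v_0$. Each component $K'$ of $K\setminus(D'\cup B')$ is smaller than $K$ and has at most one neighbor in $B'$. Moreover

$$|\partial K'|\le q+2+\tfrac23s=s.$$

So $\psi(K',\cdot)$ can be computed recursively. The sets $K$ that arise again form a laminar family.

Fix the potentials on $\partial K\cup D'$, in one of polynomially many ways. Each $\psi(K',\cdot)$ now depends on at most one node of $B'$. A term of (6) involving two nodes of $B'$ comes from an unmarked edge. It is therefore a single row, and merely imposes bounds on a difference of potentials. What remains is to minimize a sum of earlier quantities, each selected by the potential of at most one node, subject to constraints $p_v\ge p_u+a$.

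As in [4, 5, 9], introduce variables $y_{vj}$ that stand for $p_v\ge j$, with

$$1=y_{v,-\Lambda}\ge\dots\ge y_{v,\Lambda+1}=0,\qquad y_{v,j+a}\ge y_{uj}.$$

Variables with indices below or above the range are read as 1 or 0. This system is totally unimodular, and its integral solutions correspond to the feasible potentials. A quantity selected by $p_v=j$ receives the coefficient $y_{vj}-y_{v,j+1}\ge0$, and infinite quantities only restrict the solutions to a face. So this minimization is a step of the form (5). A final minimum over the potentials on $D'$ gives $\psi(K,\cdot)$. $\square$

*Proof of Theorem 1(i).* Suppose that $S\subseteq[-R,R]^n$. For fixed integral $x_I$, the remaining system is totally unimodular with right-hand sides in $\frac1k\mathbb Z$. So $\mathrm{conv}(S)$ is the convex hull of the points of $S$ with $kx$ integral. Apply Theorem 13 to $kx$, with $\Delta=kR$. Set $z_{jv}=0$ if $v/k$ violates the bounds on $x_j$, or if $j\in I$ and $v/k\notin\mathbb Z$. This defines a face, whose image under $x_j=\sum_v vz_{jv}/k$ is $\mathrm{conv}(S)$.

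To optimize over an arbitrary $S$, first solve the linear relaxation. If it is infeasible, so is $S$. If it is unbounded, then either $S$ is empty or the problem is unbounded, and the zero objective decides which. Otherwise let $x^*$ be an optimal solution. By the proximity theorem for mixed integer programs [6, 15], if $S\ne\emptyset$ then some optimal solution is within distance $n$ of $x^*$ in every coordinate. Translate by $\lfloor x^*\rfloor$, intersect with $[-n-1,n+1]^n$, and solve the linear program just constructed. $\square$

## 7 Final remarks

Theorem 1 concerns classes of matrices in which any variables may be declared integer. One can also consider classes in which the set $I$ is prescribed. Lemma 11, and with it the bound on the treewidth in Lemma 12, then no longer applies. For instance, circulations in a large planar graph with all integer arcs on one face become a mixed integer bipartite cover in the dual graph. We do not have a classification in this setting.

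For matrices with two nonzeros per row, the formulation of [5] has size independent of $R$, and the algorithm of [20] has running time independent of $k$. The example in Section 2 shows that the second property does not extend to all classes in Theorem 1(i), unless P = NP. We do not know whether the first does.

**Question 15** *Let $t$ be fixed, and suppose that $A$ has neither $P_t$ nor $Q_t$ as a minor. Does $\mathrm{conv}(S)$ have an extended formulation of size polynomial in $m$, $n$ and $k$ alone?*
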